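# Amortized Efficiency of Update Rules for Linear Probing

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: A hash table with linear probing is a self-organizing list in which every key has its own front. We determine, up to constant factors, how closely an on-line rule for rearranging such a table can approach the off-line optimum. Costs are probes and exchanges of adjacent keys, deletions leave no tombstones, and the sequence of operations is independent of all random choices. For n keys and a worst-case hash function, the best ratio is $\Theta(\sqrt n)$ for deterministic rules and $\Theta(\log n)$ for randomized rules. For a fully random hash function, load at most $1-\varepsilon$, and at least $\varepsilon^{-2}$ cells, the best ratio is $\Theta(\log(1/\varepsilon))$, whereas keeping the keys in move-to-front order has ratio $\Omega(1/\varepsilon)$. In this setting we also find the expected optimum cost of every individual sequence, up to a constant factor. Apart from costs common to all algorithms, it is a weighted sum of optimum paging costs.*

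## 1. INTRODUCTION

Sleator and Tarjan [18] proved that an unsorted list maintained by move-to-front is within a constant factor of optimum on every sequence of dictionary operations. Their theorem applies separately to each chain of a chained hash table. It does not apply to linear probing, where searches begin at different cells and the keys compete for the same space. This article asks whether a linear probing table can also organize itself nearly optimally. The question matters at high load. With a fraction $\varepsilon$ of the cells empty and a random hash function, the average key is $\Theta(1/\varepsilon)$ cells from home however the keys are arranged. A rule can only decide which keys bear this cost.

We measure a rule by its total cost on a sequence, compared with that of an algorithm that knows the sequence and the hash function in advance. By this measure no rule is within a constant factor of optimum at all loads, but a logarithmic factor is attainable. The reason is that a table contains paging problems of many sizes. Sleator and Tarjan treated lists and paging as two separate cases, and in linear probing they occur together.

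Section 2 defines the problem, reviews earlier work, and proves two lemmas. Section 3 treats arbitrary hash functions. There the best deterministic ratio on $n$ keys is $\Theta(\sqrt n)$, and randomization reduces it to $O(\log n)$. Section 4 treats fully random hash functions at load at most $1-\varepsilon$, in tables of at least $\varepsilon^{-2}$ cells. Its main theorem expresses the optimum cost of any sequence in terms of paging. From this we derive a rule with ratio $O(\log(1/\varepsilon))$, even when its bookkeeping is counted, and matching lower bounds for both sections. Section 5 lists some open questions.

## 2. SELF-ORGANIZING HASH TABLES

A table consists of $N$ cells arranged in a circle, at least one of which is always empty. A hash function $h$ gives each key $x$ a *home* cell $h(x)$. In a *valid* table every key lies at or after its home, with no empty cell in between. The distance from its home to its cell is its *displacement* $d(x)$. A key *passes over* the $d(x)$ cells from its home up to, but not including, its own. A *run* is a maximal block of occupied cells. When discussing one run we number its cells consecutively.

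The table is initially empty and undergoes a sequence $s$ of $m$ operations:

| | |
|---|---|
| **access**($x$): | Scan from $h(x)$ to the cell holding $x$. |
| **insert**($x$): | Scan from $h(x)$ to the first empty cell and put $x$ there. |
| **delete**($x$): | Scan from $h(x)$ to the first empty cell, remove $x$, and restore validity by moving other keys toward their homes. |

An operation costs the number of cells scanned. Between operations, an algorithm may exchange the keys in two adjacent cells, provided the table remains valid. Immediately after an access or insertion of $x$, exchanges that move $x$ toward its home are *free*. Other exchanges cost 1. If $h$ is constant, this is the list problem of [18], except that a deletion pays for the whole list.

Let $C_A(s)$ be the total cost of algorithm $A$, including paid exchanges, and let $\mathrm{OPT}(s)$ be the minimum cost. An on-line rule $A$ has *ratio* $\rho$ if $\mathbb E\,C_A(s)\le \rho\,\mathbb E\,\mathrm{OPT}(s)+\beta$ for all $s$, with $\beta$ independent of $s$. The expectations are over the choices of $A$, and over $h$ when $h$ is random. The sequence is fixed before these choices are made. Our upper bounds have $\beta=0$, and our lower bounds allow any $\beta$.

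Peterson [16] observed that the set of occupied cells, and hence the total displacement, depends only on the set of keys. The occupied set grows with the set of keys. It follows that the total cost $U(s)$ of insertions and deletions is the same for all algorithms, and that $\mathrm{OPT}(s)\ge\max\{m,U(s)\}$. Unsuccessful searches also cost all algorithms the same, so we omit them.

For fully random $h$, Knuth [13, Section 6.4, Theorem K] found the expected costs exactly. Put

$$Q_r(N,i)=\sum_{k\ge0}\binom{r+k}{k}\frac{i(i-1)\cdots(i-k+1)}{N^k}\ \le\ (1-i/N)^{-r-1}.$$

An insertion into a table of $i$ keys has expected cost $(1+Q_1(N,i))/2$. An access to a uniformly chosen one of $i$ keys has expected cost $(1+Q_0(N,i-1))/2$. If $\varepsilon\le1/4$, $N\ge\varepsilon^{-2}$, and $i=\lfloor(1-\varepsilon)N\rfloor-1$, the fraction in the sum is at least $3/4$ for $k\le 1/(8\varepsilon)$. The two costs are then $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-1})$, respectively.

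Rivest [17] and Gonnet and Munro [12] studied the best static arrangement of a hash table. Pagli [15] and Wogulis [19] proposed self-adjusting heuristics. Bender, Kuszmaul, and Kuszmaul [6] showed that tombstones, which our model excludes, can speed up insertions. The list problem has been extended in other directions, to hierarchical memories [1, 9] and to searches that begin where the previous one ended [14]. We know of no earlier comparison of a rule for linear probing with the off-line optimum.

Our rules use the priority-ordered tables of Amble and Knuth [2]; see also Blelloch and Golovin [7]. For a list $L$ of the keys, let $T(L)$ be the table obtained by inserting them in that order. Two rules suggest themselves:

*Random order.* Give each key a fixed random priority, and keep $L$ sorted by priority.

*Recency order.* Maintain $L$ by move-to-front.

Under random hashing at load at most $1-\varepsilon$, random order pays $O(1/\varepsilon)$ per access, which with Lemma 1 below gives it ratio $O(1/\varepsilon)$. Recency order is no better. When $\lfloor(1-\varepsilon)N\rfloor$ keys are accessed cyclically, the accessed key is always last in $L$ and costs $\Theta(\varepsilon^{-2})$, while a table that is never rearranged pays $\Theta(\varepsilon^{-1})$ on average.

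LEMMA 1.
*(a) Two valid tables of the same keys, with displacements $d$ and $d'$, can be transformed into each other by at most $\sum_x|d(x)-d'(x)|$ exchanges.*

*(b) If $L'$ is obtained by moving one key $x$ later in $L$, then no other key has greater displacement in $T(L')$ than in $T(L)$, and $2(d'(x)-d(x))$ exchanges suffice to transform either table into the other.*

PROOF.
For (a), treat each run separately. Find the first cell at which the tables differ, and move the key that belongs there back to it. The table stays valid, and each exchange removes an inversion. Repeat. The number of inversions between two permutations is at most the sum of the distances between corresponding positions [10].

For (b), note that a key occupies the first cell from its home that is left empty by its predecessors in the list. Key $x$ gains predecessors and no other key does. Thus $x$ can only move away from its home, and the others can only move toward theirs. Since total displacement is unchanged, the sum in (a) is $2(d'(x)-d(x))$. □

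Each of our rules keeps the table equal to $T(L)$ for a changing list $L$. An insertion appends its key to $L$. A deletion removes its key from $L$, which only moves other keys toward their homes. After an operation on $x$, the rule first *demotes* some other keys, one at a time, by moving them later in $L$. Then, unless $x$ was deleted, it moves $x$ to a new place in $L$. The demotions do not increase the displacement of $x$. By Lemma 1 the total cost of such a rule is therefore at most

$$3\,(\text{cost of the operations})+2\sum_{\text{moves}}(\text{displacement of the moved key just after the move}).\tag{1}$$

We also need a lower bound on the cost of an arbitrary algorithm. *Time $t$* is the moment after the $t$th operation and its free exchanges. A *span* of a key is the interval of times from an insertion or access of that key up to, but not including, the next operation on it. If there is no next operation, the span extends to time $m$. There are at most $m$ spans, and each key present at time $t$ has exactly one span containing $t$.

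LEMMA 2.
*For any algorithm $A$, let $D(g)$ be the greatest displacement of the key of span $g$ at a time in $g$. Then $\sum_gD(g)\le C_A(s)$.*

PROOF.
An access or insertion of cost $d+1$ followed by $f$ free exchanges starts a span at displacement $d-f$, and adds a total of $f$ to the displacements of other keys. A paid exchange adds 1 to the displacement of one key. Nothing else increases a displacement. Finally, $D(g)$ is at most the displacement at the start of $g$ plus the increases during $g$. □

## 3. ARBITRARY HASH FUNCTIONS

Throughout this section $n\ge2$ is a bound, known in advance, on the length of every run. The maximum number of keys will serve.

THEOREM 1.
*There are a deterministic on-line rule $A$ and a randomized on-line rule $R$ such that, for every hash function and every sequence $s$ whose runs have length at most $n$,*

$$C_A(s)=O(\sqrt n)\,\mathrm{OPT}(s),\qquad \mathbb E\,C_R(s)=O(\log n)\,\mathrm{OPT}(s).$$

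Both rules buy, for selected keys, permission to lie far from home. The purchases are governed by the following covering lemma. Part (a) uses the rent argument of Young [21], and part (b) uses the exponential update of Bansal, Buchbinder, and Naor [3].

We are given objects with positive prices. *Demands* $(S,b)$ arrive one at a time, where $S$ is a set of at most $n$ objects and $b\le|S|$. Let $P^*$ be the price of a set that contains at least $b$ objects of $S$ for every demand. Purchases are permanent.

LEMMA 3.
*Let $\sigma>0$.*

*(a) A deterministic on-line buyer can own at least $b-\sigma$ objects of $S$ after each demand, at total price at most $(n/\sigma)P^*$.*

*(b) For a fixed sequence of demands, a randomized on-line buyer can always own at least $b-2\sigma$ objects of $S$ after each demand, at expected total price at most*

$$2\ln(1+n/\sigma)\,P^*+e^{-\sigma}\sum_{(S,b)}\mathrm{price}(S).$$

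PROOF.
An object of price $c$ has a *rent* $r$, initially zero, and is *full* when $r=c$. It also has a value $z\in[0,1]$, specified below, which is 1 when it is full. On a demand $(S,b)$, raise the rents of the nonfull objects of $S$ at unit rate as long as $\sum_Sz<b-\sigma$.

Let $F$ be the current number of full objects in $S$. While rents are rising, $b-F>\sigma$. Moreover, at least $b-F$ objects of the comparison set have rising rents. Integrating over all the time during which rents rise gives

$$\int(b-F)\le P^*.$$

For (a), let $z=0$ for nonfull objects, and buy the full ones. The total rent rises at rate at most $n\le(n/\sigma)(b-F)$.

For (b), let $z=(\sigma/n)\big((1+n/\sigma)^{r/c}-1\big)$. The sum of $cz$ over all objects rises at rate

$$\ln(1+n/\sigma)\sum_{\text{nonfull objects of }S}(z+\sigma/n)\ \le\ \ln(1+n/\sigma)\,(b-F),$$

so it never exceeds $\ln(1+n/\sigma)P^*$. Give each object an independent threshold, uniform in $(0,1)$, and buy it when $2z$ reaches the threshold. This accounts for the first term.

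Consider a demand after the rents have stopped rising. Objects with $z\ge1/2$ have certainly been bought. Let $\mu$ be the total value of the other objects in $S$. The number of these whose thresholds have been reached is a sum of independent indicators with mean $2\mu$. By the Chernoff bound, it is below $\mu-\sigma$ with probability at most $\exp(-(\mu+\sigma)^2/4\mu)\le e^{-\sigma}$. If this happens, buy all of $S$. Otherwise at least $\sum_Sz-\sigma\ge b-2\sigma$ objects are owned. □

PROOF OF THEOREM 1.
For the deterministic rule use Lemma 3(a) with $\sigma=\lambda=\lceil\sqrt n\,\rceil$. For the randomized rule use Lemma 3(b) with $\sigma=\lceil4\ln n\rceil$ and $\lambda=2\sigma$. In either case the buyer falls short of each demand by at most $\lambda$.

For each span $g$ and integer $i\ge0$ there is an object $(g,i)$ of price $2^i$. (Bansal and Pruhs [4] use such objects for scheduling.) The *allowance* of a key is the maximum of $\lambda$ and the numbers $2^{i+1}$ for which $(g,i)$ has been bought, where $g$ is its current span. Its *deadline* is its home plus its allowance. Within each run the list is ordered by deadline, with ties broken in a fixed way. The relative order of keys in different runs does not affect the table.

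After an access or insertion of $x$, we issue one demand for each interval $[a,c]$ of cells in the run of $x$. Writing $g(y)$ for the current span of key $y$, the demand is

$$S=\big\{\big(g(y),\lfloor\log_2(c-h(y)+1)\rfloor\big):h(y)\in[a,c]\big\},\qquad b=|S|-(c-a+1).$$

We demote the other keys whose allowances have risen, and then move $x$ to the place given by the allowance of its new span.

In any valid table, at least $b$ keys with homes in $[a,c]$ lie beyond $c$, and such a key $y$ has displacement at least $c-h(y)+1$. Hence, with $D$ taken from an optimum algorithm, the set $\{(g,i):2^i\le D(g)\}$ meets all demands. By Lemma 2, $P^*\le2\,\mathrm{OPT}(s)$. An operation issues at most $n^2$ demands, each with $\mathrm{price}(S)\le n^2$. Thus the total price $P$ paid by the buyer is $O(\sqrt n)\mathrm{OPT}(s)$ in the deterministic case. In the randomized case its expectation is at most $O(\log n)\mathrm{OPT}(s)+m$.

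A key whose object in $S$ has been bought has its deadline beyond $c$. The rule therefore maintains the following invariant:

> For every interval $[a,c]$ within a run, at most $c-a+1+\lambda$ keys have home in $[a,c]$ and deadline at most $c$.

Deleting keys and raising allowances preserve the invariant. In particular it holds during the demotions, when an accessed key $x$ still has its old allowance. If $x$ has just been inserted, it is last in the list and has no effect on the other keys, and we apply the invariant to the table without $x$.

The invariant implies that no key lies more than $\lambda$ cells beyond its deadline. Suppose that $y$ lies in cell $p$, beyond its deadline $c$. In the table formed by $y$ and its predecessors, let $[a,p]$ be the maximal block of occupied cells ending at $p$. Its $p-a+1$ keys have homes at least $a$ and deadlines at most $c$, so their homes lie in $[a,c]$. Thus $p-a+1\le c-a+1+\lambda$, as claimed.

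Consequently each access cost, and each displacement in (1), is at most a constant times the allowance of the key concerned. An allowance greater than $\lambda$ is twice the price of a purchased object. That object is charged for at most one move and one access. An allowance equal to $\lambda$ is charged at most twice per operation, since a demoted key has a larger allowance. The total cost is $O(U(s)+\lambda m+P)$, and the theorem follows. □

The deterministic bound cannot be improved.

THEOREM 2.
*For every $N>n$ there is a hash function on at most $n$ keys for which every deterministic on-line rule has ratio $\Omega(\sqrt n)$.*

PROOF.
We may assume $n\ge3$. Let $r=\lfloor\sqrt{n/3}\rfloor$ and $k=r^2$. There are $k+r$ *cold* keys, one with each of the homes $1,\dots,k$ and $r$ more with home 1. There are $k$ *hot* keys, one with each of the homes $k+1,\dots,2k$. Insert them all. They fill cells $1,\dots,2k+r$.

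If some hot key has displacement at least $r$, access it. Otherwise at most $r-1$ hot keys lie beyond cell $2k$, so some cold key does; access that key. Repeat indefinitely. The on-line rule pays at least $r$ for each hot access and at least $r^2$ for each cold access.

An off-line algorithm divides the sequence into phases of $k$ cold accesses, the last possibly shorter. For each phase it chooses $r$ cold keys that will not be accessed and puts them in the last $r$ cells. It puts the hot keys at home, and the remaining cold keys in cells $1,\dots,k$ in order of home. The $i$th of these has its home in $[i-r,i]$. Thus the table is valid, a hot access costs 1, and a cold access costs at most $r+1$.

The total displacement of any valid table of these keys is $O(r^3)$, as this one shows. By Lemma 1(a), changing tables costs $O(r^3)$ per phase, which is $O(r)$ per cold access. □

## 4. RANDOM HASH FUNCTIONS AND PAGING

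In this section we make three assumptions. The homes are independent and uniformly distributed. The number $n_t$ of keys at time $t$ never exceeds $(1-\varepsilon)N$, where $0<\varepsilon\le1/2$. The table has $N\ge\varepsilon^{-2}$ cells. The constants hidden by our notation are absolute.

Let $k_j=\lceil(1-4^{-j})N\rceil$, and let $J$ be the least integer with $4^{-J}\le\varepsilon$. Regard the keys as pages, of which at most $k_j$ may be *resident* at any time. A key becomes resident when it is inserted or accessed. It may be *evicted* then or later, and remains nonresident for the rest of that span. Deleting a key costs nothing. Let $B_j(s)$ be the minimum number of evictions, which is Belady's measure [5] adapted to a changing set of pages. Equivalently, $B_j(s)$ is the least size of a family of spans that contains each time $t$ at least $n_t-k_j$ times. It does not depend on $h$, and it is at most $m$.

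THEOREM 3.
*Under the assumptions of this section, every sequence $s$ satisfies*

$$\mathbb E\,\mathrm{OPT}(s)=\Theta\Big(m+\mathbb E\,U(s)+\sum_{j=1}^{J-1}16^jB_j(s)\Big).$$

The table thus behaves like a memory hierarchy whose $j$th level has size $k_j$ and miss penalty $16^j$. The optimum algorithm knows $h$, but on average this knowledge is worth only a constant factor. We state the upper half of the theorem separately, since it applies to any paging rules.

Suppose we have a paging rule for each size $k_j$, $1\le j<J$, which ignores $h$ and makes $V_j$ evictions. Define the *level* of a key to be the greatest $j$ for which it is nonresident, or 0 if there is none. The *level rule* orders $L$ by increasing level, breaking ties by a fixed order of the keys. It is on-line if the paging rules are.

LEMMA 4.
*The level rule has expected cost $O\big(m+\mathbb E\,U(s)+\sum_j16^j\,\mathbb E\,V_j\big)$.*

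PROOF.
At most $k_{\ell+1}$ keys have level at most $\ell$. For $\ell<J-1$ this holds because all such keys are resident for rule $\ell+1$, and for $\ell=J-1$ it holds because $n_t\le k_J$. It remains true during demotions, while an accessed key retains its old level and an inserted key is last.

A key of level $\ell$ therefore has fewer than $(1-4^{-\ell-1})N$ predecessors. The list is independent of $h$, so by Knuth's formula the expected cost of accessing this key is at most $16^{\ell+1}$.

Apply (1). Levels only rise during a span. Charge a move to level $\ell\ge1$, or an access at that level, to the eviction of the key by rule $\ell$. Each eviction is charged at most twice. Moves and accesses at level 0 cost $O(1)$ per operation in expectation. □

PROOF OF THEOREM 3.
The upper bound is Lemma 4 with optimum paging rules. For the lower bound we show that the keys passing over any one cell contain disjoint solutions to samples of all the paging problems.

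We first fix some constants. There are $p_0>0$ and $b_0\ge2$ with the following property. If $b\ge b_0$, and $X$ is binomial with success probability at most $1/2$ and mean in $[b^2-b,b^2]$, then

$$\Pr(X\ge b^2+2b)\ge p_0.\tag{2}$$

This follows from the Berry–Esseen theorem, since the standard deviation is at least $b/2$ and the threshold is within six standard deviations of the mean. Choose $j_0\ge1$ with $4^{-j_0}\le p_0$, and then $j_1$ with $4^{j_1-j_0}\ge b_0$. The terms with $j<j_1$ total $O(m)$ and may be ignored. For $j_1\le j<J$, put

$$b_j=4^{j-j_0},\qquad w_j=b_j^2.$$

Then $w_j\le N/16$ and $4^{-j}w_j\le p_0b_j$.

Fix a cell $c$, and let $I_j$ be the block of $w_j$ cells ending at $c$. Let $G(c)$ be the family of spans during which the key passes over $c$ at some time, in the tables of an optimum algorithm. A span $g$ belongs to $G(c)$ for exactly $D(g)$ cells $c$. By Lemma 2,

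$$\sum_c|G(c)|\le\mathrm{OPT}(s).\tag{3}$$

Call time $t$ *$j$-heavy* if at least $w_j+2b_j$ keys then present have homes in $I_j$. At least $2b_j$ of these keys must pass over $c$ at time $t$.

We construct disjoint subfamilies $G_j\subseteq G(c)$, in increasing order of $j$, with three properties:

1. The keys of the spans in $G_j$ have homes in $I_j$.
2. Every $j$-heavy time lies in at least $b_j$ spans of $G_j$.
3. Every time lies in at most $2b_j$ spans of $G_j$.

The earlier families contain any time at most $\sum_{i<j}2b_i<b_j$ times. The unused spans of $G(c)$ with homes in $I_j$ therefore have property 2. Let $G_j$ be a minimal subfamily of them with this property.

Suppose more than $2b_j$ members of $G_j$ contained some time $t$. Among them, select the $b_j$ that start earliest and the $b_j$ that end latest. Some member containing $t$ is not selected, and each of its times lies in at least $b_j$ selected spans. It could be removed, contrary to minimality. This proves property 3.

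It remains to estimate $|G_j|$. The linear program defining $B_j(s)$ has a variable in $[0,1]$ for each span and a covering constraint for each time with $n_t>k_j$. Its matrix has consecutive ones in each column, so it has an integral optimum. By duality there are numbers $y_t\ge0$, independent of $h$ and zero unless $n_t>k_j$, such that

$$B_j(s)=\sum_ty_t(n_t-k_j)-\sum_g\big(y(g)-1\big)^+,\qquad\text{where } y(g)=\sum_{t\in g}y_t.$$

Sum the inequality $1\ge y(g)-(y(g)-1)^+$ over $G_j$. Properties 1 and 2 give

$$|G_j|\ \ge\ b_j\sum_{t\ j\text{-heavy}}y_t\ -\sum_{g\text{ with home in }I_j}\big(y(g)-1\big)^+.$$

A given span has its home in $I_j$ with probability $w_j/N$. If $n_t>k_j$, the number of keys present with homes in $I_j$ is binomial with mean in $[w_j-b_j,w_j]$, so by (2) time $t$ is $j$-heavy with probability at least $p_0$. Also

$$p_0b_j\ge4^{-j}w_j\ge(w_j/N)(n_t-k_j).$$

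Taking expectations, we obtain $\mathbb E|G_j|\ge(w_j/N)B_j(s)$. Now sum over $j$ and over the $N$ cells. Since the families $G_j$ at each cell are disjoint, (3) yields

$$\mathbb E\,\mathrm{OPT}(s)\ge16^{-j_0}\sum_{j=j_1}^{J-1}16^jB_j(s).$$

Together with $\mathrm{OPT}(s)\ge\max\{m,U(s)\}$, this proves the theorem. □

For an on-line rule we use a variant of the marking algorithm of Fiat et al. [11], whose behavior against a smaller off-line memory was analyzed by Young [20]. Let $\sigma_j=\lfloor4^{-j}N\rfloor$.

*Marking rule $j$.* When a key is inserted or accessed, mark it and make it resident. If there are now more than $k_j$ residents, evict a uniformly random unmarked resident. If exactly $k_j-\sigma_j$ of the keys present are now marked, end the current *phase* and erase all marks.

The phases depend only on $s$. Whenever an eviction is required, there are more than $\sigma_j$ candidates.

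THEOREM 4.
*Under the assumptions of this section, the level rule based on the marking rules has expected cost $O(\log(1/\varepsilon))\,\mathbb E\,\mathrm{OPT}(s)$ on every sequence $s$. The same bound holds for its total expected running time, using $O(\log(1/\varepsilon))$ extra bits per cell and $O(\log(1/\varepsilon))$ counters, provided that hashing a key, comparing two keys, and choosing a random cell take constant time.*

PROOF.
Fix $j$, and write $k=k_j$, $k'=k_{j-1}$, and $\sigma=\sigma_j$. Then $k-k'\ge2\sigma$ and $\sigma\ge4^{-j}N/2$. There are no evictions in the first phase, so consider a later one.

Call a key *old* if it was marked when the previous phase ended and has not since been accessed or deleted. Call the other unmarked keys *stale*. At the start of the phase there are $k-\sigma$ old keys, all resident, and at most $\sigma$ stale residents. No key becomes a stale resident during the phase.

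Let $k'+H$ be the greatest number of keys that are old or marked at any one time in the phase, including its start. Then $H\ge k-\sigma-k'\ge\sigma$. The current spans of these keys began in this phase or the previous one, and at least $H$ of them belong to an optimum family for memory size $k'$. Hence

$$\sum_{\text{phases}}H\le2B_{j-1}(s).\tag{4}$$

Just after an eviction, at least $k-\sigma$ residents are old or marked, so at most $k'+H-(k-\sigma)\le H$ old keys are nonresident. This number cannot rise between evictions. The rule treats the old keys symmetrically. Thus, when $v$ old keys remain, the next one to be accessed or deleted is nonresident with probability at most $\min\{1,H/v\}$.

Every evicted key is stale, or is an old key that is accessed or deleted later in the phase, or is one of the at most $H$ old keys that are nonresident at its end. The expected number of evictions in the phase is therefore at most

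$$\sigma+\sum_{v=1}^N\min\{1,H/v\}+H\ \le\ H\big(3+\ln(N/H)\big)=O(jH).$$

By (4), $\mathbb E\,V_j=O(j)B_{j-1}(s)$. Since $J=O(\log(1/\varepsilon))$ and $B_0(s)\le m$, Lemma 4 and Theorem 3 give the cost bound.

For the running time, store with each key its level and, for each $j$, its mark and residence bits. Keep counts of the marked and resident keys for each $j$. Updating these takes $O(J)$ time per operation.

To choose a key for eviction, sample cells until an unmarked resident is found. This takes expected time $O(4^j)$, and the choice is uniform whatever $h$ may be. To erase marks, sweep the table. By (4) there are at most $2B_{j-1}(s)/\sigma_j$ sweeps for rule $j$, taking $O(4^jB_{j-1}(s))$ time in all.

The list $L$ need not be stored, since any two keys can be compared in constant time. By induction along $L$, a valid table equals $T(L)$ exactly when every key passes only over keys that precede it. The following two procedures restore this property after a move.

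To move $x$ earlier in $L$, carry it from its home to its old cell. Whenever the carried key precedes the key in the current cell, swap the two. Leave the last carried key in the old cell of $x$. A carried key passes only over earlier keys, and each cell receives a key no later than the former place of its former occupant. The time is proportional to the cost of the operation on $x$.

To demote $x$, scan the cells after it, stopping at the first that is empty or holds a key following $x$. Whenever a scanned key $y$ passes over the present cell of $x$, swap $y$ with $x$. Any key that passes over the new cell of $y$ also passed over its old cell, and so follows $y$. Any key beyond the scan that passes over $x$ also passes over the key that stopped the scan, and so follows $x$. Thus the property is restored. A deletion is a demotion to the end of $L$ followed by removal, and takes time proportional to its cost.

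A demotion scan ends at the second cell from $h(x)$ that is left empty by the predecessors of $x$. Suppose these empty cells divide the circle into arcs of lengths $a_1,a_2,\dots$. Since $h(x)$ is uniform, the expected number of cells up to the first empty one is at least $\sum a_i^2/2N$. The expected further distance to the second is $\sum a_ia_{i+1}/N\le\sum a_i^2/N$. A demotion to level $\ell$ therefore takes expected time $O(16^\ell)$, and the charging argument of Lemma 4 applies. □

No rule does better, even if its computation is free.

THEOREM 5.
*Under the assumptions of this section, every on-line rule, randomized or not, has ratio $\Omega(\log(1/\varepsilon))$.*

PROOF.
We may assume that $\varepsilon$ is small. Insert $n=\lfloor(1-\varepsilon)N\rfloor$ keys, and then access independent uniformly chosen keys. Total displacement does not depend on the arrangement, so by Knuth's formula every on-line rule pays $\Omega(1/\varepsilon)$ per access in expectation.

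We bound $B_j(s)$ for $2\le j<J$. Divide the accesses into blocks of length $q=\lfloor nj/2\rfloor$. The number of keys not accessed in a block has mean

$$\mu\ge n(1-1/n)^q\ge2^{-j}n\ge2\cdot4^{-j}N.$$

Its variance is at most $\mu$, since the events for two keys are negatively correlated. By Chebyshev's inequality, it is less than $4^{-j}N$ with probability at most $4/\mu=O(2^j/N)$.

If it is at least $4^{-j}N$, cover the block with the spans of $n-k_j\le4^{-j}N$ keys that are not accessed in it. Otherwise use all the spans that meet the block, of which there are at most $n+q$. Since $N\ge16^j$, the expected number of spans used is $4^{-j}N+O(j2^j)=O(4^{-j}N)$. The initial insertions are covered by their own $n$ spans. Thus $\mathbb E\,B_j(s)=O(N+4^{-j}m/j)$.

By Theorem 3, as $m$ tends to infinity the expected optimum cost per operation is

$$O\Big(1+\sum_{j=2}^{J-1}4^j/j\Big)=O\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big).$$

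Averaging over $s$ proves the theorem. □

Theorem 5 also shows that the randomized bound of Theorem 1 is tight. Take $N=n$ and $\varepsilon=n^{-1/2}$. If every hash function on the keys used above admitted a rule of ratio $\rho$, then averaging over these finitely many functions would give ratio $\rho$ under random hashing. Hence some hash function on fewer than $n$ keys forces ratio $\Omega(\log n)$.

## 5. REMARKS

For a single list, one deterministic rule is within a constant factor of optimum. Once keys have different fronts, the best deterministic ratio becomes $\Theta(\sqrt n)$ and the best randomized ratio becomes $\Theta(\log n)$. Under random hashing, the optimum cost is described by paging with memories that are nearly as large as the table. Lemma 4 converts any paging rules for these memories into a rule for the table. Guarantees for restricted inputs, such as those based on access graphs [8], can therefore be used wherever they bound the evictions $V_j$.

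Several questions remain. Our rules sometimes rearrange cells that the current operation has not probed, and we do not know whether this is necessary. The rules of Theorem 1 are efficient in probes and exchanges, but we have not bounded their bookkeeping. Section 4 assumes a fully random hash function, and it would be useful to know how much independence suffices. Finally, tombstones make the positions of the empty cells a further choice for the algorithm, so that insertions and deletions no longer cost all algorithms the same. The optimum ratio in that model is open.
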